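# Accelerating Bregman-divergence-based Arimoto-Blahut minimization without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi's Bregman-divergence-based Arimoto-Blahut algorithm reaches precision $\epsilon$ in $n=\gamma R/\epsilon$ iterations, where $R$ bounds the divergence between the minimizer and the initial point. His conditions allow a nonconvex and nondifferentiable objective function. We keep these conditions and give a randomized algorithm that needs $\tilde O((dn)^{1/3})$ evaluations on any $d$-dimensional mixture family of any jointly convex Bregman divergence. For the larger class of doubling divergences, which contains the Burg, log-determinant and power divergences, it needs $\tilde O(d^{1/2}n^{1/4})$ evaluations. For a convex objective function and a jointly convex divergence, we also give a deterministic algorithm with a single logarithmic factor.

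**Index Terms.** Bregman divergence, Arimoto-Blahut algorithm, mixture family, star-convexity, Wills functional

## I. Introduction

The algorithm of Arimoto [2] and Blahut [3] was designed for channel capacity and rate-distortion functions. The paper [4] carried it over to general functions of quantum states, and Hayashi [1] formulated it on a mixture family of a Bregman divergence system. There, the objective function is $\mathcal G(\theta)=\sum_j\eta_j(\theta)\Omega^j(\theta)$, and each iteration evaluates $\Omega$ once. The main theorem [1, Theorem 2] states that
$$\mathcal G(\theta^{[t+1]})-\mathcal G(\theta_*)\le \gamma D^\phi(\theta_*\|\theta^{[1]})/t. \tag{1}$$
It assumes a one-sided smoothness condition and star-convexity about the minimizer $\theta_*$.

An improvement of (1) faces three obstacles. First, the order $1/t$ is optimal when the dimension is unrestricted, even for the Kullback-Leibler divergence [7], [8]. Second, the metric of a Bregman divergence can blow up at the boundary, and linear constraints can make this boundary complicated. Third, accelerated methods for star-convex functions [12]–[14] assume smoothness in a fixed norm, which the conditions of [1] do not provide.

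We address these obstacles by using the dimension $d$ of the mixture family. Let $R\ge D^\phi(\theta_*\|\theta^{[1]})$ and $n=\gamma R/\epsilon$. Table I lists the number of evaluations of $\Omega$ for precision $\epsilon$, where $\tilde O$ hides powers of $\log(dn)$.

**Table I. Number of evaluations**

| Method | Divergence | Objective function | Evaluations |
|---|---|---|---|
| [1, Theorem 2] | arbitrary | conditions of [1] | $n$ |
| Center of gravity [9] | arbitrary | also convex | $\tilde O(d)$ |
| Theorem 1(i) | jointly convex | conditions of [1] | $\tilde O((dn)^{1/3})$ |
| Theorem 1(ii) | doubling | conditions of [1] | $\tilde O(d^{1/2}n^{1/4})$ |
| Theorem 2 | jointly convex | also convex | $O((dn)^{1/3}\log (dn))$ |

Up to logarithms, the factor $1/t$ in (1) thus becomes $d/t^3$ or $d^2/t^4$. For example, when $n=d$, both earlier counts are about $d$, whereas ours are about $d^{2/3}$ and $d^{3/4}$. These bounds are attained by new algorithms. They count evaluations of $\Omega$, and computations with the known function $\phi$ are not charged.

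Section II fixes the notation, and Section III states the theorems and the algorithm. Section IV compares them with earlier work. Section V treats probability distributions and quantum states. Sections VI–VIII contain the proofs, and Section IX lists what remains open.

## II. Bregman divergence system

### A. Mixture family

Let $\phi$ be a $C^2$ convex function with positive definite Hessian, and let $\mathcal M$ be a mixture family. As in [1], we choose the mixture parameter $\eta=\nabla\phi(\theta)$ so that its first $d$ entries are free on $\mathcal M$ and the others are constant. (The paper [1] writes $d_0$ for $d$.) We identify an element of $\mathcal M$ with the vector $x$ of its free entries, which ranges over an open convex set $\Xi\subset\mathbb R^d$. Let $h$ be the restriction of the Legendre transform $\phi^*$ to $\Xi$. On $\mathcal M$, the divergence $D^\phi$ becomes
$$D(x\|y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$
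We write $H=\nabla^2h$ and $V=H^{-1}$.

**Definition 1.** The divergence is *jointly convex* if it is convex on $\Xi\times\Xi$. It is *$A$-doubling* if
$$H\big((x+u)/2\big)\preceq A\,H(x)\qquad\text{for all }x,u\in\Xi. \tag{2}$$

By Lemma 2 below, a jointly convex divergence is $2$-doubling.

### B. Gaussian width and Wills functional

The letter $C$ denotes universal constants, $G$ a standard Gaussian vector, and $\varphi_S$ the density of $N(0,S)$. For $S\succ0$, we put $|v|_S=(v^{T}S^{-1}v)^{1/2}$. The support function of a set $K$ is $\sigma_K(\xi)=\sup_{u\in K}\langle\xi,u\rangle$, and its polar is $K^\circ=\{\sigma_K\le1\}$. For a nonempty compact convex set $K$, we define
$$\omega(K,S)=\mathbb E\,\sigma_K(S^{-1/2}G),\qquad w(K,S)=\log\int\max_{u\in K}\varphi_S(x-u)\,dx .$$
These are the Gaussian width and the logarithm of the Wills functional [20], [21]. After normalization, the last integrand is a log-concave density. We denote its mean by $z(K,S)$.

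We use two classical facts. Marginals of log-concave functions are log-concave (Prékopa). A half-space whose boundary passes through the mean of a log-concave density has mass at most $1-1/e$ (Grünbaum; see [26]). Theorem 1 also uses the following result.

**Proposition 1 (E. Milman [18]; Bizeul and Klartag [19]).** For every convex body $P\subset\mathbb R^d$ with barycenter $0$, there is $S\succ0$ such that
$$\mathbb E\,\sigma_P(S^{1/2}G)\le1,\qquad \omega(P^\circ,S)\le Cd\log^C(3d).$$

This is the Gaussian form of the estimate $M(P)M^*(P)\le C\log^C(3d)$ in isotropic position. The bound on $M^*$ is from [18], and the bound on $M$ is from [19].

## III. Accelerated algorithm

### A. Problem and main theorems

Let $f(x)$ be the value of $\mathcal G$, and let $g(x)$ consist of the first $d$ entries of $\Omega$. One evaluation of $\Omega$ gives both. Let $x_*\in\Xi$ be a minimizer, and put $f_*=f(x_*)$. The function $D_\Omega(x\|y)$ of [1] equals $f(x)-f(y)-\langle g(y),x-y\rangle$. Hence, the two conditions of [1, Theorem 2] give, for all $x,y\in\Xi$,
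$$f(x)\le f(y)+\langle g(y),x-y\rangle+\gamma D(x\|y), \tag{3}$$
$$f(y)-f_*\le\langle g(y),y-x_*\rangle . \tag{4}$$
We are given $\gamma$, a precision $\epsilon>0$, an initial point $x_1$, and a number $R\ge D(x_*\|x_1)$. We put $n=\gamma R/\epsilon$.

**Theorem 1.** *Assume (3), (4) and $n\ge\sqrt d$. In each of the following cases, Algorithm 1 below outputs a point $x$ with $f(x)-f_*\le\epsilon$ with probability at least $1/2$.*

*(i) If $D$ is jointly convex, it uses at most $C(dn)^{1/3}\log^C(3dn)$ evaluations.*

*(ii) If $D$ is $A$-doubling, it uses at most $CA^2d^{1/2}n^{1/4}\log^C(3dn)$ evaluations.*

**Theorem 2.** *Assume (3) and $n\ge1$. If $D$ is jointly convex and $D_\Omega(x\|y)\ge0$ for all $x,y\in\Xi$, a deterministic algorithm finds $x$ with $f(x)-f_*\le\epsilon$ using at most $C(dn)^{1/3}\log(3dn)$ evaluations.*

When $n<\sqrt d$, the count $n$ from (1) is already below both bounds in Theorem 1. Taking the best of $m$ independent runs lowers the failure probability to $2^{-m}$.

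### B. Iteration process

In case (i), we set $A=2$.

**Domain.** Evaluate $\Omega$ at $x_1$, and put $l(u)=f(x_1)+\langle g(x_1),u-x_1\rangle$. The set $Q_1=\{u\in\Xi: D(u\|x_1)<2R\}$ is open and convex. It is bounded because $D(\cdot\|x_1)$ is strictly convex and minimal at $x_1$. With $l_0=\inf_{Q_1}l$, the conditions (3) and (4) give
$$l_0\le l(x_*)\le f_*\le l_0+2\gamma R .$$
Therefore, the open convex set $Q=\{u\in Q_1:l(u)<l_0+3\gamma R\}$ satisfies
$$x_*\in Q,\qquad D(\cdot\|x_1)\le2R\ \text{ and }\ f\le f_*+5\gamma R\ \text{ on }Q. \tag{5}$$

**Barrier.** For $a\in Q$, let $P_a=(Q-a)^\circ$, let $c_a$ be its barycenter, and put $p_a=\sigma_{P_a}$. Thus $Q=\{x:p_a(x-a)<1\}$. Let $S_a$ be the matrix that Proposition 1 gives for $P_a-c_a$. Define
$$b_1(a)=\log\operatorname{vol}P_a,\qquad b_2(a)=-\log\det V(a).$$
The function $b_1$ is the universal barrier [23]. We take $b=b_1+b_2$ in case (i), and $b=b_1$ in case (ii).

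**Constants.** Put
$$L=\lceil\log_{4/3}5n\rceil,\quad B=1024L,\quad \kappa=\frac1{3dL\log B},\quad \lambda=\frac{B}{\kappa d},\quad \Delta_k=5\gamma R\,(3/4)^k .$$
Let $\Lambda=C_0\log^{C_0}(3dn)$ with a sufficiently large universal constant $C_0$. We set $q=\Lambda(dn)^{1/3}$ in case (i), and $q=\Lambda A^{7/4}d^{1/2}n^{1/4}$ in case (ii).

**Potential.** Stage $k$ receives a point $y\in Q$, an *anchor* $a\in Q$, and a subgradient $s\in\partial b(a)$. It sets
$$\beta=\frac{55q}{\Delta_k},\qquad K_0=\overline{\{u\in Q:\langle s,a-u\rangle\le\lambda d\}},\qquad S_0^{-1}=4B^4S_a^{-1}+\beta\gamma A^6H(a).$$
On $Q$, it defines the convex functions
$$r(x)=\frac1{1-p_a(x-a)},\qquad \psi_0=r+\kappa\,(b-\min_Qb).$$
The term $r$ keeps the iterates in a region where $H$ is controlled by $H(a)$. The term $b$ serves to find the next anchor. We extend $\psi_0$ from a sublevel set to $\mathbb R^d$ by
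$$\psi(x)=\sup\{\psi_0(x')+\langle s',x-x'\rangle:\ \psi_0(x')\le B,\ s'\in\partial\psi_0(x')\}.$$
For a nonempty compact convex set $K$, put
$$\Psi_K(y)=\min_{0\prec S\preceq S_0}\Big\{q\,\mathbb E\psi(y+S^{1/2}G)+w(K,q^2S)+\frac1{2d}\log\det(S_0S^{-1})\Big\}, \tag{6}$$
and $\Phi_K=\beta f+\Psi_K$. With a pair $(y,K)$ we associate a minimizer $S$ in (6) and
$$X=y+S^{1/2}G,\qquad \zeta=\beta g(y)+q\,\mathbb E\nabla\psi(X),\qquad z=z(K,q^2S).$$
Finally, let $\Gamma=4dq(\operatorname{diam}K_0+2000q)$, with the diameter measured in $|\cdot|_{S_0}$, and let $J=\lceil8\Gamma^2\rceil$.

**Algorithm 1.** Start with $y=a\in\operatorname{argmin}_Qb$ and $s=0$. For $k=0,\dots,L-1$, do the following.

1. Set $K=K_0$. Repeat the round (a)–(c) until $K$ is empty.
   - (a) Put $y^{(0)}=y$ and $y^{(j+1)}=y^{(j)}+(z^{(j)}-y^{(j)})/J$, where $z^{(j)}$ is associated with $(y^{(j)},K)$. Computing this path needs no evaluation. Call $j$ *good* if $\Phi_K(y^{(j)})\le\Phi_K(y^{(0)})-j/J$. If $J$ is good, set $y=y^{(J)}$ and end the round.
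   - (b) Otherwise, find by bisection a good $j$ such that $j+1$ is not good. Set $y=y^{(j)}$, and take $S,\zeta$ associated with $(y,K)$.
   - (c) If $\zeta^TS\zeta>1$, replace $y$ by $y-S\zeta/(16\sqrt{\zeta^TS\zeta})$. Otherwise, record $(y,S,\zeta)$ and replace $K$ by $\{u\in K:\langle\zeta,y-u\rangle\ge4q\}$.
2. Let $(y_i,S_i,\zeta_i)$, $i\ge1$, be the records of this stage. Choose a probability vector $\pi$ with
$$\sum_i\pi_i\langle\zeta_i,y_i-u\rangle\le4q\qquad\text{for all }u\in K_0. \tag{7}$$
3. Let $c$ be the least number with $\pi\{i:f(y_i)\le c\}\ge1/5$. Draw $i$ from $\pi$ conditioned on $f(y_i)\le c$. Pass $y=y_i$, $a=y_i+S_i^{1/2}G$ and $s=\nabla b(a)$ to the next stage.

The run stops early if a stage exceeds $2000q$ rounds or an instruction cannot be executed. The output is the best point evaluated.

## IV. Comparison with mirror descent and other methods

For convex $f$, the iteration of [1] is mirror descent [1], [5], and (1) is its rate under relative smoothness [6]. Accelerated Bregman methods [10], [11] need further scaling constants of the divergence. In [10], joint convexity gives the triangle scaling exponent $1$, and hence only the rate $1/t$.

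The lower bound of [7] builds $\phi$ together with the objective function, and it concerns methods that see $\phi$ only through oracle calls. Our algorithms use $\phi$ globally. Aguirre and Ostrovskii [8] fix the Kullback-Leibler divergence on at least $8(t+1)^2+t$ points. They show that $t$ deterministic evaluations can leave an error above $\gamma/(4(t+1))$. For the Euclidean divergence, the error can be of order $\gamma R/t^2$ in dimension $O(t)$ [9]. Thus, up to logarithms, the rate $d/t^3$ meets the known deterministic lower bounds at both ends of the range $t\lesssim d\lesssim t^2$.

Several ingredients of our proofs come from earlier work.

- Rates of order $1/t^3$ for convex functions that are smooth in a fixed norm were obtained from Gaussian width and Steiner points in [15]–[17]. The alternative between a descent step and a deep cut appears in [16].
- Bisection for star-convex acceleration is from [12]; see also [13], [14]. The search in Section VIII follows [25].
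- The inequality (7) is an accuracy certificate in the sense of [24].

The new steps are the repeated choice of the metric by means of this certificate, and the minimization over $S$ in (6). The latter makes the potential smooth from above in the same metric in which cuts are measured. This is why the one-sided condition (3) suffices.

## V. Application to probability distributions and quantum states

The Kullback-Leibler divergence and the quantum relative entropy are jointly convex, and they remain so under linear constraints. Let $\mathcal M$ be a mixture family of distributions on $m$ points, or of states on an $m$-dimensional Hilbert space. Take its element of maximum entropy as $x_1$. By the Pythagorean theorem, $R=\log m$ is admissible. Hence, under (3) and (4),
$$\tilde O\big((d\,\gamma\log m/\epsilon)^{1/3}\big)$$
evaluations suffice. Here $d$ is the dimension after the constraints are imposed, and the size of the system enters only through $\log m$.

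The objective function need not be convex or differentiable. For instance, take finitely many convex functions that satisfy (3) and share their minimizer and minimum value. Their pointwise minimum satisfies (3) and (4) when $g$ is the gradient of an active function.

Theorem 1(ii) covers further divergences. Suppose that $h(x)=\sum_ih_i(l_i(x))$, where the $l_i$ are positive affine functions and $h_i''(t)=t^{-\nu}$ with $\nu\ge0$. Then (2) holds with $A=2^\nu$, because $l_i((x+u)/2)\ge l_i(x)/2$. The Burg entropy is the case $\nu=2$. Likewise, $-\log\det$ is $4$-doubling on any affine family of positive definite matrices. Sums of doubling divergences are doubling.

## VI. Preparation for the proofs

**Lemma 1.** *Let $K$ be nonempty, compact and convex.*

*(a) We have $0\le w(K,S)\le\omega(K,S)$, and $w(K,t^2S)\le w(K,S)/t$ for $0<t\le1$. The diameter of $K$ in $|\cdot|_S$ is at most $\sqrt{2\pi}\,\omega(K,S)$.*

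*(b) If $0\prec S'\preceq S$, then $w(K,S)\le w(K,S')\le w(K,S)+\frac12\log\det(SS'^{-1})$.*

*(c) The point $z=z(K,S)$ belongs to $K$. If $\xi^TS\xi\le1$ and $K'$ is a nonempty compact convex subset of $\{u\in K:\langle\xi,u-z\rangle\le-2\}$, then $w(K',S)\le w(K,S)-1/3$.*

Parts (a) and (b) are standard; the bound $w\le\omega$ is McMullen's inequality [20].

*Proof.* In (a) and (c), we may assume $S=I$.

(a) The function $(x,t)\mapsto\operatorname{dist}(x,tK)$ is convex for $t\ge0$. By Prékopa's theorem,
$$t\mapsto w(tK,I)=\log\mathbb E\exp\max_{u\in K}\big(t\langle G,u\rangle-t^2|u|^2/2\big)$$
is concave. It is nonnegative, vanishes at $0$, and has right derivative $\omega(K,I)$ there. Together with $w(K,t^2I)=w(K/t,I)$, this gives the first two claims. The last one follows from $\omega(K,I)\ge\mathbb E\max\{0,\langle G,u-u'\rangle\}$ for $u,u'\in K$.

(b) For the first inequality, write $\varphi_S$ as a convolution of $\varphi_{S'}$ with a probability measure, and move the maximum inside. For the second, use $\varphi_{S'}\le\det(SS'^{-1})^{1/2}\varphi_S$.

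(c) Let $m_K(x)=\exp(-\operatorname{dist}(x,K)^2/2)$, and let $\Pi x$ be the point of $K$ nearest to $x$. The gradient $\nabla m_K=-(x-\Pi x)m_K$ integrates to zero. Hence $z$ is the mean of $\Pi x$, and it lies in $K$.

We may assume $|\xi|=1$. Use orthogonal coordinates $(t,x')$ with $t=\langle\xi,x-z\rangle+2$. Then $K'\subset\{t\le0\}$. Let $K''$ be the projection of $K'$ to the $x'$-space. For $t\ge0$, we have $m_{K'}(t,x')\le e^{-t^2/2}m_{K''}(x')$. Using a point of $K'$ whose projection is nearest to $x'$, we also get
$$\int m_{K'}(t,x')\,dt\ge\sqrt{2\pi}\,m_{K''}(x').$$
Thus $\{t\ge2\}$ carries at most the fraction $\int_2^\infty\varphi_1<0.03$ of the mass of $m_{K'}$. On $\{t<2\}$, we use $m_{K'}\le m_K$ and Grünbaum's inequality. This gives $0.97\int m_{K'}\le(1-1/e)\int m_K$, which proves the claim. ∎

**Lemma 2.** *Assume that $D$ is jointly convex.*

*(a) The map $H$ is matrix convex, $V$ is matrix concave, and $D$ is $2$-doubling. The function $b_2$ is convex, and*
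$$\langle s,a-u\rangle\ge\operatorname{Tr}H(a)V(u)-d\ge-d\qquad(a,u\in\Xi,\ s\in\partial b_2(a)). \tag{8}$$

*(b) If $K\subset Q$ is nonempty and convex, and $\operatorname{Tr}H(a)V(u)\le T$ for all $u\in K$, then $\omega(\overline K,V(a))\le3\sqrt{TR}$.*

The concavity of $V$ is due to Bauschke and Borwein [22].

*Proof.* (a) The function $(x,v)\mapsto v^TH(x)v=\lim_{t\to0}2t^{-2}D(x+tv\|x)$ is convex. Hence $\xi^TV(x)\xi=\max_v(2\langle\xi,v\rangle-v^TH(x)v)$ is concave in $x$. It follows that $V((x+u)/2)\succeq V(x)/2$ and that $b_2$ is convex. Moreover,
$$t\langle s,u-a\rangle\le b_2(a+t(u-a))-b_2(a)\le-\log\det\big((1-t)I+tH(a)V(u)\big).$$
Dividing by $t$ and letting $t\downarrow0$ gives (8).

(b) We may assume $H(a)=I$. Exhausting $K$ by compact convex subsets, we may also assume that $K$ is compact. Fix $t>0$, and let $Y(\xi)$ maximize $t\langle\xi,u\rangle-D(u\|x_1)$ over $u\in K$. The optimality conditions for $Y=Y(\xi)$ and $Y'=Y(\xi')$ add up to
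$$\langle\nabla h(Y')-\nabla h(Y),Y'-Y\rangle\le t\langle\xi'-\xi,Y'-Y\rangle .$$
So $Y$ is Lipschitz, and almost everywhere its Jacobian $M$ satisfies $(Mv)^TH(Y)Mv\le t\,v^TMv$ for all $v$. The Cauchy-Schwarz inequality then gives $v^TMv\le t\,v^TV(Y)v$, and hence $\operatorname{Tr}M\le tT$. By (5) and Gaussian integration by parts,
$$\omega(K,I)\le\mathbb E\langle G,Y(G)\rangle+2R/t\le tT+2R/t .$$
Take $t=\sqrt{2R/T}$. ∎

**Lemma 3.** *The function $b$ is convex and attains its minimum on $Q$. For $a\in Q$, $s\in\partial b(a)$ and the corresponding set $K_0$, the following hold.*

*(a) $\langle s,u-a\rangle\le3d$ for all $u\in\overline Q$, and $b(x)\le b(a)+3d\log r(x)$ for all $x\in Q$.*

*(b) $\mathbb E\,p_a(S_a^{1/2}G)\le1$, $\ p_a(v)\le\sqrt{2\pi}\,|v|_{S_a}$, and $\omega(K_0,S_a)\le C\lambda d\log^C(3d)$.*

*(c) $\operatorname{Tr}H(a)S_a\le48AR$.*

*(d) In case (i), $\omega(K_0,V(a))\le3\sqrt{(\lambda+3)dR}$.*

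*Proof.* Integration over the dilates of $P_a$ gives
$$d!\operatorname{vol}P_a=\int e^{\langle\xi,a\rangle-\sigma_Q(\xi)}d\xi,\qquad \nabla b_1(a)=(d+1)c_a .$$
Thus $b_1$ is convex, and it tends to infinity at the boundary of $Q$ [23]. In case (i), the convex function $b_2$ is bounded below on the bounded set $Q$. So the minimum is attained.

(a) Since $c_a\in P_a$, we have $\langle c_a,u-a\rangle\le1$. Together with (8), this proves the first claim. Write $x=a+\tau(u-a)$ with $\tau=p_a(x-a)$ and $u\in\overline Q$. By the first claim, $t\mapsto b(a+t(u-a))$ has slope at most $3d/(1-t)$. Integrating over $[0,\tau]$ proves the second claim.

(b) We have $\sigma_{P_a-c_a}(v)=p_a(v)-\langle c_a,v\rangle$, so Proposition 1 gives the first claim. Conditioning on one coordinate of $G$ and using Jensen's inequality gives the second. For $u\in K_0$, the definition of $K_0$, together with (8) in case (i), gives $\langle c_a,a-u\rangle\le\lambda+1$. Hence $K_0-a\subset(\lambda+2)(P_a-c_a)^\circ$, and Proposition 1 gives the third claim.

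(c) Suppose $a\pm v\in Q$. By (2), $H(a)\preceq AH(a+tv)$ for $|t|\le1$. The second difference of $D(\cdot\|x_1)$ at $a-v,a,a+v$ is therefore at least $v^TH(a)v/A$. By (5), it is at most $4R$. By homogeneity, every $v$ satisfies
$$(v^TH(a)v)^{1/2}\le2\sqrt{AR}\,\big(p_a(v)+p_a(-v)\big).$$
Thus the Gaussian vector $Y=H(a)^{1/2}S_a^{1/2}G$ has $\mathbb E|Y|\le4\sqrt{AR}$. Hölder's inequality and $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$ give $\mathbb E|Y|^2\le3(\mathbb E|Y|)^2\le48AR$.

(d) By (8) and $\langle c_a,u-a\rangle\le1$, we have $\operatorname{Tr}H(a)V(u)\le(\lambda+3)d$ on $K_0\cap Q$. Apply Lemma 2(b). ∎

## VII. Analysis of Algorithm 1 and proof of Theorem 1

### A. Properties of the potential

We call the input $(y,a,s)$ of stage $k$ *valid* if
$$f(y)\le f_*+\Delta_k,\qquad p_a(y-a)\le\tfrac12,\qquad x_*,y\in K_0,\qquad b(a)-\min_Qb\le3dk\log B. \tag{9}$$
By (5), the input of stage $0$ is valid. We now fix a stage $k<L$ with valid input. At points $x$ where $\psi$ is differentiable, put
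$$Z(x,u)=\langle\nabla\psi(x),x-u\rangle+\psi(x)+1 .$$

**Lemma 4.** *(a) The function $\psi$ is finite and convex, and $\psi(x+v)\le\psi(x)+2B^2p_a(v)$ for all $x,v$.*

*(b) The set $\{\psi<B\}$ is contained in $Q$, and $\psi=\psi_0$ on it. We have $\psi\ge1$ everywhere, and $\psi\le3$ at the input point $y$.*

*(c) For almost every $x$ and all $u\in Q$, we have $Z(x,u)\ge0$. If also $\psi(x)<B$, then $Z(x,u)\ge\kappa\langle\nabla b(x),x-u\rangle$.*

*Proof.* For $x\in Q$ and $u\in\overline Q$, convexity of $p_a$ gives $r((1-t)x+tu)\le r(x)/(1-t)$. Hence every subgradient of $r$ at $x$ has inner product at most $r(x)$ with $u-x$. By Lemma 3(a) and $3d\kappa\le1$,
$$\langle s',u-x\rangle\le\psi_0(x)+1\qquad(s'\in\partial\psi_0(x)). \tag{10}$$

Suppose $\psi_0(x)\le B$. We can write $x-a=(r(x)-1)(u'-x)$ with $u'\in\overline Q$. Applying (10) to $u$ and $u'$ gives $\langle s',u-a\rangle\le(B+1)r(x)\le2B^2$. Thus $\langle s',v\rangle\le2B^2p_a(v)$ for all $v$, which proves (a).

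By (9) and Lemma 3(a), $\psi_0\le3$ at the input point. The set $\{\psi_0\le B\}$ is a compact convex subset of $Q$. On it $\psi=\psi_0\ge1$, and on its boundary $\psi=B$. By convexity, $\psi\ge B$ outside it. This proves (b).

Suppose that $\psi(x)<B$ and that $r$ and $b$ are differentiable at $x$. The bound on the gradient of $r$ gives
$$Z(x,u)\ge\kappa\langle\nabla b(x),x-u\rangle+1\ge0 .$$
Suppose instead that $\psi(x)\ge B$. By (10), $\psi(u)\le2B+1$. Hence $Z(x,u)\ge2\psi(x)-\psi(u)+1\ge0$. This proves (c). ∎

The three terms in (6) are nonnegative, and the last one diverges when $S$ degenerates. So the minimum in (6) is attained. Since $S_0\preceq S_a/(4B^4)$, Lemma 3(b) and Jensen's inequality give
$$2B^2\,\mathbb E\,p_a(S^{1/2}G)\le1\qquad\text{whenever }0\preceq S\preceq S_0. \tag{11}$$

The next lemma derives three estimates from the minimality of $S$.

**Lemma 5.** *Let $S$ and $X$ be associated with any pair $(y,K)$.*

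*(a) $|v|_S\le4dq\,|v|_{S_0}$ for all $v$.*

*(b) $q\,\mathbb EZ(X,y)\le\Psi_K(y)+2q$.*

*(c) If $|v|_S\le1/2$, then $\Psi_K(y+v)\le\Psi_K(y)+q\langle\mathbb E\nabla\psi(X),v\rangle+6|v|_S^2$.*

*Proof.* (a) Replace $S$ in (6) by $S+t(S_0-S)$ with $t=(2dq)^{-2}$. By Lemma 4(a) and (11), the first term grows by at most $q\sqrt t=1/(2d)$. By Lemma 1(b), the second does not grow. The third falls by at least $\frac1{2d}\log(t/\mu)$, where $\mu$ is the least eigenvalue of $S_0^{-1}S$. Minimality gives $\mu\ge t/e\ge(4dq)^{-2}$.

(b) Replace $S$ by $t^2S$ with $t\le1$. By Lemma 1(a), the second term is at most $w(K,q^2S)/t$. The third grows by $-\log t$. Differentiating at $t=1$ and using minimality, we get
$$q\,\mathbb E\langle\nabla\psi(X),X-y\rangle\le w(K,q^2S)+1 .$$
Add $q\,\mathbb E\psi(X)+q$ to both sides and use $q\ge1$.

(c) Write $v=\rho\hat v$ with $|\hat v|_S=1$ and $0<\rho\le1/2$. The function
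$$\chi(t)=q\,\mathbb E\psi\big(y+t\hat v+(S-\hat v\hat v^T)^{1/2}G\big)$$
is convex and Lipschitz. Its second derivative $\chi''$ is a finite nonnegative measure. With a scalar standard Gaussian $G_1$, put
$$U(t,\tau)=\mathbb E\chi(t+\sqrt{1-\tau}\,G_1).$$
This is the first term of (6) at the point $y+t\hat v$ with covariance $S-\tau\hat v\hat v^T$. By Lemma 1(b), this change of covariance raises the sum of the other two terms by at most $-\log(1-\tau)$. Minimality therefore gives $U(0,\tau)-\log(1-\tau)\ge U(0,0)$. Differentiating at $\tau=0$, we obtain
$$\int\varphi_1\,d\chi''\le2. \tag{12}$$

For $|t|\le\rho$ and real $x$, we have the two elementary bounds
$$\varphi_{1-\rho^2}(x-t)\le\frac{e^{t^2/(2\rho^2)}}{\sqrt{1-\rho^2}}\,\varphi_1(x)\le2\varphi_1(x),$$
$$\int_{|x|}^{|x|/\sqrt{1-\rho^2}}\varphi_1\le\varphi_1(x)\min\{\rho^2|x|,1/|x|\}\le\rho\,\varphi_1(x).$$
Integrating them against $\chi''$ and using (12) gives
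$$\partial_t^2U(t,\rho^2)\le4,\qquad|\partial_tU(0,\rho^2)-\partial_tU(0,0)|\le2\rho .$$
Also, $U(0,\rho^2)\le U(0,0)$ by convexity. Hence
$$U(\rho,\rho^2)\le U(0,0)+\rho\,\partial_tU(0,0)+4\rho^2,$$
where $\rho\,\partial_tU(0,0)=q\langle\mathbb E\nabla\psi(X),v\rangle$. Now use the covariance $S-vv^T$ in the definition of $\Psi_K(y+v)$, and note that $-\log(1-\rho^2)\le2\rho^2$. ∎

### B. Proof of Theorem 1

**Step 1: The initial potential.** We show that the input pair $(y,K)=(y,K_0)$ satisfies
$$\Phi_K(y)\le\beta f_*+60q. \tag{13}$$
Take $S=S_0$ in (6). By (9), $\beta(f(y)-f_*)\le55q$. By Lemma 4 and (11), the first term of (6) is at most $4q$. It remains to show $w(K_0,q^2S_0)\le q$.

Since $\Delta_k\ge\epsilon$, we have $\beta\gamma R\le55qn$. Below, $\Lambda_1$ denotes a factor $C\log^C(3dn)$ that does not depend on $C_0$.

In case (i), split a Gaussian vector of covariance $S_0^{-1}$ into two independent parts, according to the definition of $S_0^{-1}$. Lemmas 1(a), 3(b) and 3(d) give
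$$w(K_0,q^2S_0)\le\frac{2B^2\omega(K_0,S_a)+8\sqrt{\beta\gamma}\,\omega(K_0,V(a))}q\le\frac{\Lambda_1(d+\sqrt{qnd})}q\le q .$$
The last inequality holds for large $C_0$ because $d\le(dn)^{2/3}$.

In case (ii), put $\alpha=4B^4+2640A^7n$. By Lemma 3(c),
$$\beta\gamma A^6\operatorname{Tr}H(a)S_a\le2640A^7qn\le q\alpha. \tag{14}$$
We have $S_0^{-1}\preceq\alpha S_a^{-1}+\beta\gamma A^6H(a)$. Using both inequalities of Lemma 1(b), and then Lemmas 1(a) and 3(b), we get
$$\begin{aligned}w(K_0,q^2S_0)&\le w(K_0,q^2S_a/\alpha)+\tfrac12\log\det\big(I+\alpha^{-1}\beta\gamma A^6H(a)S_a\big)\\&\le\frac{\Lambda_1A^{7/2}d\sqrt n}{q}+\frac q2\le q .\end{aligned}$$

The bound (14) holds in both cases, and it gives $S_0^{-1}\preceq2q\alpha S_a^{-1}$. With Lemmas 1(a) and 3(b), this shows that
$$\log J\le C\log(3Adn). \tag{15}$$
The proof of (15) does not use the validity of the input.

**Step 2: A local upper bound.** Suppose that $(y,K)$ satisfies (13) and $|v|_S\le1/2$. We show that $y+v\in Q$ and
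$$\Phi_K(y+v)\le\Phi_K(y)+\langle\zeta,v\rangle+8|v|_S^2. \tag{16}$$
By Jensen's inequality and (13),
$$\psi(y)\le\mathbb E\psi(X)\le\Psi_K(y)/q\le60. \tag{17}$$
So $r(y)\le60$ by Lemma 4(b). Lemma 3(b) and $S\preceq S_a/(4B^4)$ give $p_a(v)\le B^{-2}$. Hence every point $x$ of the segment $[y,y+v]$ has $p_a(x-a)<63/64$. Such a point can be written as $a/64+63u/64$ with $u\in Q$. Six applications of (2) give $H(x)\preceq A^6H(a)$. Therefore
$$\beta\gamma D(y+v\|y)\le|v|_{S_0}^2\le|v|_S^2 .$$
Now (3) and Lemma 5(c) imply (16).

**Step 3: The number of rounds.** We show by induction that each round, unless it empties $K$, lowers $\Phi_K(y)$ by at least $1/32$. Then (13) persists. Since $\Phi_K\ge\beta f_*$, the stage has at most $1920q+1\le2000q$ rounds.

The input point lies in $K_0$. Its distance from $K_0$ in $|\cdot|_{S_0}$ does not grow along the paths in (a), and it grows by at most $1/16$ in each step (c). Hence Lemma 5(a) gives $|z-y|_S\le\Gamma$ for all pairs considered in the first $2000q$ rounds.

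If $J$ is good, the potential falls by at least $1$. Otherwise, step (b) does not raise it. Since $j$ is good and $j+1$ is not, (16) with $v=(z-y)/J$ gives
$$-\frac1J<\frac{\langle\zeta,z-y\rangle}J+\frac{8\Gamma^2}{J^2}.$$
So $\langle\zeta,z-y\rangle\ge-2$. There are two cases in step (c).

- If $\zeta^TS\zeta>1$, then (16) shows a decrease of at least $1/16-8/256=1/32$.
- Otherwise, every $u$ in the new set $K$ has $\langle\zeta/q,u-z\rangle\le-4+2/q\le-2$. Apply Lemma 1(c) with the vector $\zeta/q$ and the covariance $q^2S$. Keeping the same $S$ in (6) shows a decrease of at least $1/3$.

When $K$ becomes empty, every $u\in K_0$ has $\min_i\langle\zeta_i,y_i-u\rangle<4q$. The minimax theorem then provides a vector $\pi$ satisfying (7).

**Step 4: The next input.** We show that the next input is valid with probability at least $1-1/(2L)$. For a record $i$, let $X_i=y_i+S_i^{1/2}G$ and $\delta_i=f(y_i)-f_*$. By (4), Lemma 5(b) and (13),
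$$\begin{aligned}\langle\zeta_i,y_i-x_*\rangle&\ge\beta\delta_i+q\,\mathbb EZ(X_i,x_*)-q\,\mathbb EZ(X_i,y_i)\\&\ge2\beta\delta_i+q\,\mathbb EZ(X_i,x_*)-62q .\end{aligned}$$
Insert this into (7) with $u=x_*$. Since $\delta_i$ and $Z(X_i,x_*)$ are nonnegative, we obtain
$$\sum_i\pi_i\delta_i\le\frac{33q}{\beta}=\frac35\Delta_k,\qquad\sum_i\pi_i\,\mathbb EZ(X_i,x_*)\le66 .$$
The indices with $f(y_i)\ge c$ have $\pi$-mass at least $4/5$. Hence $c-f_*\le\frac34\Delta_k=\Delta_{k+1}$, which is the first condition in (9).

Let $i$ be the drawn index, and let $a'=X_i$ be the new anchor. Consider the four nonnegative random variables
$$\psi(a'),\qquad\psi(2y_i-a'),\qquad Z(a',y_i),\qquad Z(a',x_*).$$
By (17), the symmetry of $G$, Lemma 5(b) and the last estimate, their means are at most $60$, $60$, $62$ and $5\cdot66$. By Markov's inequality, all four are below $B$ with probability at least $1-512/B=1-1/(2L)$. On this event, the other conditions in (9) hold almost surely:

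- By Lemma 4(b), both $a'$ and $2y_i-a'$ lie in $Q$. Thus $p_{a'}(y_i-a')\le1/2$.
- By Lemma 4(c), $\langle\nabla b(a'),a'-u\rangle\le B/\kappa=\lambda d$ for $u=x_*$ and $u=y_i$.
- Since $r(a')\le B$, Lemma 3(a) gives $b(a')\le b(a)+3d\log B$.

Consequently, all $L$ stages succeed with probability at least $1/2$. In that case, the output has error at most $\Delta_L\le\epsilon$. Each round uses $O(\log J)$ evaluations. By (15), the total is at most $CLq\log(3Adn)$, which gives both (i) and (ii). ∎

## VIII. Proof of Theorem 2

Here $0\le D_\Omega\le\gamma D$, so $f$ is convex and $g=\nabla f$ is continuous. Convexity allows us to average the records instead of sampling one. We use the set $Q$ from (5).

**Step 1: The input of a stage.** A stage receives a number $\Delta$, a convex set $E\subset Q$, and a point $a$ such that
$$a,x_*\in E,\qquad f(a)\le f_*+\Delta,\qquad\operatorname{Tr}H(a)V(u)\le20d\quad(u\in E). \tag{18}$$
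Initially, take $\Delta=5\gamma R$ and $E=Q$. Fix $x'\in Q$, and let $a$ minimize $b_2$ on the compact set $(x'+\overline Q)/2\subset Q$. Optimality and (8) give $\operatorname{Tr}H(a)V((x'+u)/2)\le d$ for $u\in Q$. Since $V(u)\preceq2V((x'+u)/2)$, the conditions (18) hold.

**Step 2: The rounds of a stage.** Choose coordinates with $H(a)=I$. Put
$$K_0=\frac{a+\overline E}2,\qquad \mu=\frac{\Delta}{8d},\qquad q=1+\Big(\frac{d\gamma R}\Delta\Big)^{1/3},\qquad\delta=\frac\Delta{16q}.$$
The set $K_0$ is a compact subset of $\overline E\cap Q$, so the trace bound in (18) holds on it. Lemma 2(b) gives $\omega(K_0,I)\le C\sqrt{dR}$.

On $(a+\overline Q)/2$, we have $H\preceq2I$. Hence $f$ and $\gamma|x|^2-f$ are both convex there, and $g$ is $2\gamma$-Lipschitz. For $y\in K_0$, define
$$y^+=\operatorname*{argmin}_{u\in K_0}\big\{\langle g(y),u\rangle+\gamma|u-y|^2+\mu b_2(u)\big\},\qquad\zeta(y)=2\gamma(y-y^+).$$
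Since proximal maps are nonexpansive, $\zeta$ is $6\gamma$-Lipschitz. By optimality, some $s\in\partial b_2(y^+)$ satisfies $\langle g(y)+\mu s-\zeta(y),u-y^+\rangle\ge0$ for all $u\in K_0$. Convexity and (3) give
$$\langle g(y),y^+-u\rangle\ge f(y^+)-f(u)-\gamma|y^+-y|^2 .$$
Together, these imply
$$\langle\zeta(y),y-u\rangle\ge f(y^+)-f(u)+\mu\langle s,y^+-u\rangle+\frac{|\zeta(y)|^2}{4\gamma}\qquad(u\in K_0). \tag{19}$$

Put $\rho=\Delta/(32\sqrt{8\gamma\delta})$, and start from $(x,K)=(a,K_0)$. In each round, let $z=z(K,\rho^2I)$, and find $y\in[x,z]$ with
$$\langle\zeta(y),y-x\rangle\le\delta,\qquad\langle\zeta(y),z-y\rangle\ge-\delta .$$
To do so, consider $\chi(t)=\langle\zeta(x+t(z-x)),z-x\rangle$. If $\chi(0)\ge0$, take $y=x$. If $\chi(1)\le0$, take $y=z$. Otherwise, bisect until $|\chi(t)|\le\delta$. By Lemma 1(a), $\chi$ has Lipschitz constant $O(\gamma dR)=O(q^4\delta)$. So this search costs $O(\log2q)$ evaluations. There are now two cases.

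- If $|\zeta(y)|^2>8\gamma\delta$, replace $x$ by $y^+$. By (19) with $u=x$, the value of $f+\mu b_2$ falls by at least $\delta$. The trace bound gives $b_2\ge b_2(a)-d\log20$ on $K_0$, so the total fall is at most $2\Delta$. This case occurs at most $32q$ times.
- Otherwise, record $(y,s)$ and replace $K$ by $\{u\in K:\langle\zeta(y),y-u\rangle\ge\Delta/8\}$. If the new set is nonempty, Lemma 1(c) applies with the vector $32\zeta(y)/\Delta$. By Lemma 1(a), this case occurs at most $1+3\omega(K_0,I)/\rho=O(q)$ times.

Thus $K$ becomes empty after $O(q)$ rounds.

**Step 3: The next input.** Let $(y_i,s_i)$ be the records. The minimax theorem and (19) give a probability vector $\pi$ with
$$\sum_i\pi_i\big[f(y_i^+)-f(u)+\mu\langle s_i,y_i^+-u\rangle\big]\le\Delta/8\qquad(u\in K_0). \tag{20}$$
This vector is computed from the recorded linear functions $\langle\zeta(y_i),y_i-u\rangle$, as in (7). Put
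$$a'=\sum_i\pi_iy_i^+,\qquad E'=\Big\{u\in Q:\sum_i\pi_i\big\langle s_i,\,y_i^+-\tfrac{a+u}2\big\rangle\le9d\Big\}.$$
Use (20) at $(a+x_*)/2$, together with (8) and convexity. This gives
$$f(a')\le f_*+\Delta/2+\Delta/8+\mu d=f_*+3\Delta/4 .$$
For $u\in\{x_*,a'\}$, the point $(a+u)/2$ lies in $K_0$ and has value at most $f_*+\Delta$. So (20) shows that $u\in E'$. For any $u\in E'$, Lemma 2(a) gives
$$\operatorname{Tr}H(a')V(u)\le2\sum_i\pi_i\operatorname{Tr}H(y_i^+)V\big(\tfrac{a+u}2\big)\le20d .$$
Hence $(3\Delta/4,E',a')$ satisfies (18).

We repeat the stages until $\Delta\le\epsilon$. The numbers $q-1$ grow geometrically, so the total number of evaluations is at most $C(dn)^{1/3}\log(3dn)$. ∎

## IX. Discussion

The conditions that [1] places on the objective function allow a polynomially faster rate than (1). Up to logarithms, the rate is $d/t^3$ for every jointly convex divergence, and $d^2/t^4$ for every divergence with a bounded doubling constant. The corresponding counts are below both $n$ and $d$ in the ranges $d^{1/2}\ll n\ll d^2$ and $d^{2/3}\ll n\ll d^2$, respectively.

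Three questions remain open. First, (1) holds for every $\phi$, whereas our theorems need (2). We do not know whether a known but arbitrary $\phi$ allows a similar gain. Second, we do not know whether $d/t^3$ is attainable for all doubling divergences. Third, our algorithms compute integrals and solve auxiliary problems such as (6) exactly. We make no claim about their arithmetic cost, and an efficient implementation would need further ideas.
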